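# The exact price of omitting the smoothing step in semismooth Newton methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ulbrich's semismooth Newton method for complementarity problems in $L^p$ follows each Newton step by a smoothing step. We determine what this step contributes to local convergence. The sharp results concern affine problems whose operator is a positive multiple of the identity plus a positive semidefinite integral operator with continuous kernel. Bound-constrained elliptic control in up to three dimensions is of this type. We assume a regular free boundary on which the kernel is positive, and we use a symmetric subgradient at the kink.

Without smoothing, the Fischer–Burmeister Newton method still converges locally q-superlinearly. Its order, however, drops to one: for an open dense set of nearby starting points, the negative logarithm of the $k$th error is comparable to $\sqrt{k}\,2^{\sqrt{2k}}$. Under a further positivity condition on the kernel, smoothing in a fraction $\vartheta>0$ of the iterations gives r-order exactly $2^{\vartheta}$, unless the method terminates. We characterize the NCP-functions, within a class of convex homogeneous ones, that keep an order above one without smoothing. We also prove an upper bound of the same form for nonlinear problems under regularity and growth assumptions.

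**Key words.** semismooth Newton methods, smoothing step, norm gap, Fischer–Burmeister function, complementarity problems, order of convergence

**AMS subject classifications.** 49M15, 65K05, 90C33, 47H30

## 1. Introduction

Let $\Omega\subset\mathbb R^n$ be a bounded domain, let $\lambda>0$, and let $G:L^r(\Omega)\to L^p(\Omega)$ with $r<p$. We consider the nonlinear complementarity problem (NCP)

$$y\ge0,\quad Z(y)\ge0,\quad yZ(y)=0,\qquad Z(y)=\lambda y+G(y).\tag{1.1}$$

An NCP-function is a function $\phi:\mathbb R^2\to\mathbb R$ that vanishes exactly on the two nonnegative half-axes. It turns (1.1) into the equation

$$\Phi(y):=\phi(y,Z(y))=0.\tag{1.2}$$

The standard example is the Fischer–Burmeister function $\phi_{FB}(z)=\sqrt{z_1^2+z_2^2}-z_1-z_2$ of [3]. In finite dimensions, Newton's method for (1.2) converges locally q-quadratically under the usual smoothness and regularity assumptions [9].

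Ulbrich [11] carried the method over to function spaces. There $\Phi$ is semismooth only from a stronger norm into a weaker one. To return to the stronger norm, his algorithm applies after each Newton step a smoothing step

$$y\mapsto S(y)=\lambda^{-1}(-G(y))_+,\tag{1.3}$$

a device that goes back to Kelley and Sachs [8]. The step is described in [11] as indispensable, on the strength of Examples 5.9 and 6.2 there. These examples show that the one-step estimate breaks down without it, but they do not describe what the iteration does. Section 6.1 of [11] reports that the step can often be skipped in practice, and proposes to use it only occasionally.

The objective of this paper is to find the exact effect of skipping it. Consider an affine problem with a regular free boundary, in the sense of Section 3, and let $\bar y$ be its solution. Our main result states that Newton's method for $\phi_{FB}$, without smoothing, converges locally q-superlinearly in every $L^s$, and that for an open dense set of nearby starting points and all large $k$,

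$$\exp\big(-C\sqrt k\,2^{\sqrt{2k}}\big)\le\|y_k-\bar y\|_{L^s}\le\exp\big(-c\sqrt k\,2^{\sqrt{2k}}\big).\tag{1.4}$$

Suppose instead that smoothing is used in $N_k\to\infty$ of the first $k$ iterations. Under a further positivity condition, and unless the method terminates, we prove

$$\log_2\ln\frac1{\|y_k-\bar y\|_{L^1}}=N_k+o(k).\tag{1.5}$$

Thus superlinear convergence survives without smoothing, but the order comes entirely from the smoothed iterations. An accuracy that takes $N$ iterations with smoothing takes $(\frac12+o(1))N^2$ without it.

The reason is that the method has a pointwise memory. At points where an iterate lies on the wrong side of the free boundary, a relative error is reset to size one. It then needs $m$ further steps to fall to $\exp(-c2^m)$. A positivity argument shows that, apart from exceptional starting points, every late iterate misplaces the free boundary. Squaring an error of size $e^{-a}$ therefore takes about $\log_2a$ steps.

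As an illustration we use the control problem of [11]:

$$\min_{w\le b}\ \tfrac12\|Tw-u_d\|_{L^2}^2+\tfrac\lambda2\|w-w_d\|_{L^2}^2.\tag{1.6}$$

Here $T$ solves a uniformly elliptic Dirichlet problem in divergence form with bounded coefficients.

The closest earlier work removes the smoothing step by changing the equation. Hintermüller, Ito and Kunisch [6] use a piecewise linear NCP-function, for which Newton's method is the primal-dual active set strategy; see also [12]. Schiela [10] refined the remainder estimates for superposition operators. Mesh independence is studied in [7] and globalization in [13]. Bartels and Kaltenbach [1] discuss the norm gap as an obstacle for other problem classes. The superlinear convergence proofs in this literature rest on a one-step remainder estimate, whereas (1.4) depends on the whole history of the iteration. We know of no earlier result of the type (1.4) or (1.5).

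Section 2 attaches a scalar map to an NCP-function. Section 3 contains the algorithm and our assumptions. Section 4 proves upper bounds for nonlinear problems. In Section 5 we prove (1.4) and give an example, without a regular free boundary, in which q-superlinear convergence fails. Section 6 proves (1.5).

**Notations.** We write $\mu$ for the Lebesgue measure and $\|\cdot\|_s$ for the norm of $L^s=L^s(\Omega)$. The letters $c,C$ denote positive constants that do not depend on iteration indices, and $a\asymp b$ means $cb\le a\le Cb$. The *r-order* of a null sequence $(\varepsilon_k)$ is $\liminf_k(\ln(1/\varepsilon_k))^{1/k}$. For given $\sigma,\nu>1$ we set

$$\Lambda_k=\sqrt k\,\exp\sqrt{2k\ln\sigma\ln\nu}.$$

## 2. NCP-functions and a scalar Newton map

DEFINITION 2.1. An NCP-function $\phi$ is *admissible* if it is convex, symmetric, positively homogeneous of degree one, and has a locally Lipschitz gradient on $\mathbb R^2\setminus\{0\}$. It is *flat* if it is linear on a sector $\{0\le-z_2\le tz_1\}$ with $t>0$.

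Throughout, $\phi$ is admissible. If $-d\in\partial\phi(z)$, then $-d^Tx\le\phi(x)$ for all $x$, with equality at $x=z$. We have $\phi(1,0)=\phi(0,1)=0$, and hence $\phi(1,1)<0$. Therefore

$$d_1,d_2\ge0,\qquad c\le d_1+d_2\le C,\qquad\phi(z)=-d^Tz.\tag{2.1}$$

For $z\ne0$ put $\Theta(z)=d_1/(d_1+d_2)$, where $d=-\nabla\phi(z)$. Then $\Theta(1,0)=0$ and $\Theta(z_2,z_1)=1-\Theta(z_1,z_2)$. Since $\Theta$ is homogeneous of degree zero and Lipschitz on the unit circle,

$$|\Theta(z')-\Theta(z)|\le C|z'-z|/|z|.\tag{2.2}$$

This remains true for $z'=0$ if $\Theta(0)$ is any number in $[0,1]$. We define

$$F(\theta)=\Theta(1-\theta,-\theta),\qquad0\le\theta\le1.$$

Let $F^m$ be the $m$th iterate of $F$, let $\ell_m$ be its Lipschitz constant, and let $\delta_m=F^m(1)$.

LEMMA 2.2.

(a) *$F$ is Lipschitz, $F(0)=0$, and $0\le F'(\theta)\le C\theta$ a.e. Moreover $F\le\frac12$, $F(\theta)<\theta$ for $\theta>0$, and $\delta_m\downarrow0$.*

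(b) *If $\phi$ is flat, then $\delta_m=\ell_m=0$ for large $m$. Otherwise $F>0$ on $(0,1]$.*

(c) *Let $\nu\ge2$. If $F(\theta)\le C\theta^\nu$, then $\delta_m+\ell_m\le C\exp(-c\nu^m)$. If $F(\theta)\ge c\theta^\nu$, then $\delta_m\ge\exp(-C\nu^m)$.*

*Proof.* Lipschitz continuity follows from (2.2). Monotonicity of $\nabla\phi$, applied to $(z_1,z_2)$ and $(z_2,z_1)$, gives $(d_2-d_1)(z_1-z_2)\ge0$. Hence $F\le\frac12$.

Put $\varphi(t)=\phi(1,-t)$ for $t\ge0$. At $z=(1,-t)$ we have $d_2=\varphi'(t)$ and, by (2.1), $d_1=t\varphi'(t)-\varphi(t)$. The function $\varphi$ is convex with $\varphi(0)=0<\varphi'(0)$. The substitution $t=\theta/(1-\theta)$ conjugates $F$ to the Newton map

$$f(t)=\frac{d_1}{d_2}=t-\frac{\varphi(t)}{\varphi'(t)},\qquad f'=\frac{\varphi\varphi''}{(\varphi')^2}\quad\text{a.e.}\tag{2.3}$$

This gives the rest of (a). Further, $f(t)=0$ if and only if $\varphi$ is linear on $[0,t]$, which gives (b).

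The bounds on $\delta_m$ in (c) follow by iterating $\delta_{m+1}=F(\delta_m)$. Finally, $F$ has Lipschitz constant at most $C\delta_i$ on $F^i([0,1])=[0,\delta_i]$. Thus $\ell_m\le\prod_{i<m}(C\delta_i)\le C'\delta_{m-1}$ for $m\ge1$. □

By (a), $F(\theta)\le C\theta^2$ always holds. We say that $\phi$ has *contact order* $\nu$ if $F(\theta)\asymp\theta^\nu$.

EXAMPLE 2.3. For $2\le\nu<\infty$, the generalized Fischer–Burmeister function [2]

$$\phi_\nu(z)=(|z_1|^\nu+|z_2|^\nu)^{1/\nu}-z_1-z_2$$

is admissible, and $\phi_2=\phi_{FB}$. Here $\varphi''(t)=(\nu-1)t^{\nu-2}(1+t^\nu)^{1/\nu-2}$. By (2.3), $F$ is strictly increasing and $F'(\theta)\sim(\nu-1)\theta^{\nu-1}$ as $\theta\to0$. Thus $\phi_\nu$ has contact order $\nu$, and $\theta F'(\theta)/F(\theta)\to\nu$. □

## 3. Assumptions

We study the method of [11] with the smoothing step removed.

ALGORITHM 3.1. Given $y_0$, repeat for $k=0,1,\dots$:

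1. Put $z_k=(y_k,Z(y_k))$ and choose a measurable $d^k$ with $-d^k\in\partial\phi(z_k)$ a.e.
2. Solve $\big(d_1^k+d_2^kZ'(y_k)\big)s_k=\Phi(y_k)$ and set $y_{k+1}=y_k+s_k$.

Let $\bar y$ solve (1.1) and put $\bar v=G(\bar y)$. Then $\bar y=\lambda^{-1}(-\bar v)_+$ and $Z(\bar y)=\bar v_+$.

ASSUMPTION 3.2. There are $1\le r<p\le\infty$ and $\eta>0$ such that:

(a) $G:L^r\to L^p$ is continuously Fréchet differentiable.

(b) For $\|y-\bar y\|_r\le\eta$ and all measurable $d$ with $-d\in\partial\phi(y,Z(y))$ a.e., the operators $d_1+d_2Z'(y)$ have uniformly bounded inverses on $L^r$.

ASSUMPTION 3.3. There are $\alpha,\gamma>0$ such that $\|G'(y)-G'(\bar y)\|=O(\|y-\bar y\|_r^\alpha)$ and

$$\mu(\{0<|\bar v|\le t\})\le Ct^\gamma\quad\text{for all }t>0.\tag{3.1}$$

Condition (3.1) is equivalent to condition (5.7) of [11]. For the sharp results we use the following two assumptions.

ASSUMPTION 3.4. We have $G(y)=Ky+g$, where $g\in L^\infty$ and $K$ is an integral operator with a continuous, symmetric, positive semidefinite kernel $\mathcal K$ on $\bar\Omega\times\bar\Omega$. At points where $z_k=0$, the algorithm chooses $d_1^k=d_2^k$.

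ASSUMPTION 3.5. The function $\bar v$ is continuous on $\bar\Omega$ and takes both signs. Its zero set $\Gamma$ has the following properties:

(a) $\mathcal K>0$ on $\Gamma\times\Gamma$.

(b) There is $\gamma>0$ such that every ball $B$ centered on $\Gamma$ satisfies $\mu(B\cap\{t/2\le\bar v<t\})\ge c_Bt^\gamma$ for some $c_B>0$ and all small $t>0$.

REMARK 3.6. We call the free boundary $\Gamma$ *regular* if $\Gamma\subset\Omega$ and $\bar v$ is $C^1$ near $\Gamma$ with nonvanishing gradient. By the implicit function theorem, (3.1) and 3.5(b) then hold with $\gamma=1$, and 3.5(b) holds for $-\bar v$ as well.

Condition 3.5(b) alone is much weaker. Suppose that $\bar v$ is Hölder continuous with exponent $\beta$, and that $\Gamma\subset\Omega$ lies in the closure of $\{\bar v>0\}$. For small $t$, the function $\bar v$ takes the value $3t/4$ near the center of $B$. It stays in $(t/2,t)$ on a ball of radius $ct^{1/\beta}$ around that point. Hence 3.5(b) holds with $\gamma=n/\beta$. □

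EXAMPLE 3.7 (Elliptic control). With $y=b-w$, problem (1.6) is equivalent to (1.1) with

$$K=T^*T,\qquad g=T^*(u_d-Tb)+\lambda(w_d-b).$$

Let $n\le3$, let $\Omega$ be Lipschitz, and let $u_d\in L^2$ and $b,w_d\in C(\bar\Omega)$. The operator $T^*$ maps $L^2$ boundedly into a Hölder space on $\bar\Omega$ [5, Ch. 8]. Thus $(T^*u)(x)=\langle g_x,u\rangle$, where $x\mapsto g_x\in L^2$ is continuous, and $\mathcal K(x,x')=\langle g_x,g_{x'}\rangle$ is a kernel as in Assumption 3.4.

By the strong maximum principle, $g_x>0$ a.e. for $x\in\Omega$. Hence $\mathcal K>0$ on $\Omega\times\Omega$. On $\partial\Omega$ we have $\bar v=\lambda(w_d-b)$, so 3.5(a) holds if $w_d-b$ has no zero on $\partial\Omega$. No restriction on $\lambda>0$ is needed. □

## 4. Convergence without smoothing

Put $e_k=y_k-\bar y$, $v_k=G(y_k)$, and

$$\tilde v_{k+1}=G(y_k)+G'(y_k)s_k,\qquad\tilde z_{k+1}=(y_{k+1},\lambda y_{k+1}+\tilde v_{k+1}).$$

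By (2.1), the Newton equation says that $(d^k)^T\tilde z_{k+1}=0$. Equivalently,

$$\lambda y_{k+1}=-\chi_k\tilde v_{k+1},\qquad\chi_k=\frac{\lambda d_2^k}{d_1^k+\lambda d_2^k}\in[0,1].\tag{4.1}$$

The solution satisfies $\lambda\bar y=-\bar\chi\bar v$ with $\bar\chi=\mathbf 1_{\{\bar v<0\}}$. Subtraction gives

$$\big(\lambda+\chi_kG'(y_k)\big)e_{k+1}=-\rho_k-\chi_kR_k,\tag{4.2}$$

where $\rho_k=(\chi_k-\bar\chi)\bar v\ge0$ and $R_k=G(y_k)-G(\bar y)-G'(y_k)e_k$.

We measure the pointwise error of $d^k$ by

$$\theta_k=\frac{d_1^k}{d_1^k+d_2^k}\ \text{ on }\{\bar v<0\},\qquad\theta_k=\frac{d_2^k}{d_1^k+d_2^k}\ \text{ on }\{\bar v>0\},$$

and we set $\theta_k=0$ on $\{\bar v=0\}$. With $\bar z=(\bar y,Z(\bar y))$, the definitions and (2.2) give

$$\rho_k\asymp|\bar v|\theta_k\le C|z_k-\bar z|.\tag{4.3}$$

LEMMA 4.1. *At almost every point of $\{\bar v<0\}$ the following holds. If $\tilde v_{k+1}<0$, then $\Theta(\tilde z_{k+1})=F(\theta_k)$. If $\tilde v_{k+1}>0$, then $\Theta(\tilde z_{k+1})\ge\frac12$. If $\tilde v_{k+1}=0$, then $\tilde z_{k+1}=0$. On $\{\bar v>0\}$ the same holds with $1-\Theta$ in place of $\Theta$ and the signs of $\tilde v_{k+1}$ reversed.*

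*Proof.* Let $\bar v<0$. From $(d^k)^T\tilde z_{k+1}=0$ we get $\tilde z_{k+1}=a(1-\theta_k,-\theta_k)$ for some $a\in\mathbb R$. Hence $\tilde v_{k+1}=-a(\theta_k+\lambda(1-\theta_k))$. For $a>0$ we have $\Theta(\tilde z_{k+1})=F(\theta_k)$. For $a<0$, symmetry gives $\Theta(\tilde z_{k+1})=1-F(1-\theta_k)\ge\frac12$.

If $\bar v>0$, argue in the same way with $\tilde z_{k+1}=a(-\theta_k,1-\theta_k)$. □

The next estimate is the norm gap argument of [11] in the form that we need.

LEMMA 4.2. *Let $P(h)=\|\bar v\mathbf 1_{\{|\bar v|\le2|h|\}}\|_r$. Then $P(h)=o(\|h\|_p)$. Under (3.1), $P(h)\le C\|h\|_p^{\sigma_0}$ with $\sigma_0=(1+\gamma/r)/(1+\gamma/p)$.*

*Proof.* Hölder's inequality gives $P(h)\le2\|h\|_p\,\mu(\{0<|\bar v|\le2|h|\})^{1/r-1/p}$. The measure tends to zero with $\|h\|_p$. This proves the first claim, and also the second when $p=\infty$.

For $p<\infty$, splitting at $|\bar v|=t$ gives $P(h)^r\le Ct^{r+\gamma}+t^{r-p}\|2h\|_p^p$. Choose $t=\|h\|_p^{p/(p+\gamma)}$. □

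The rates will be expressed through the sequence

$$A_0=0,\qquad A_k=\min_{1\le m\le k}(\nu^m+\sigma A_{k-m}).\tag{4.4}$$

Lemma A.1 in the appendix shows that $A_k\asymp\Lambda_k$.

THEOREM 4.3. *Let Assumption 3.2 hold, put $\varepsilon_k=\|y_k-\bar y\|_r$, and let $\varepsilon_0$ be sufficiently small.*

(a) *Algorithm 3.1 is well defined, $\varepsilon_k\le C2^{-k}\varepsilon_0$ with $C$ independent of $y_0$, and $\varepsilon_k^{1/k}\to0$.*

(b) *Let Assumption 3.3 hold, let $F(\theta)\le C\theta^\nu$ with $\nu\ge2$, and put $\sigma=\min\{1+\alpha,\sigma_0\}$. Then $\varepsilon_k\le C\exp(-c\Lambda_k)$.*

(c) *If Assumption 3.3 holds and $\phi$ is flat, then $(\varepsilon_k)$ has r-order greater than one.*

*Proof.* Decrease $\eta$ so that $G'$ is bounded on the $\eta$-ball. Suppose that $\varepsilon_0,\dots,\varepsilon_k\le\eta$, and put $\xi_j=|\theta_j-F(\theta_{j-1})|\le1$. Telescoping the differences $F^{k-j}(\theta_j)-F^{k-j}(F(\theta_{j-1}))$ gives

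$$\theta_k\le\ell_k\theta_0+\sum_{j=1}^k\ell_{k-j}\xi_j.\tag{4.5}$$

Where $|\bar v|>2|\tilde v_j-\bar v|$, the function $\tilde v_j$ has the sign of $\bar v$, and $|\tilde z_j|\ge c|\bar v|$. Lemma 4.1 and (2.2) therefore give

$$|\bar v|\xi_j\le C|v_j-\tilde v_j|+|\bar v|\mathbf 1_{\{|\bar v|\le2|\tilde v_j-\bar v|\}}.$$

With $t=\max\{\varepsilon_{j-1},\varepsilon_j\}$ we have $\|\tilde v_j-\bar v\|_p\le Ct$ and $\|v_j-\tilde v_j\|_p=o(t)$. By Lemma 4.2 there is a nondecreasing function $\psi(t)=o(t)$ such that

$$\|\bar v\xi_j\|_r\le\psi(\varepsilon_{j-1})+\psi(\varepsilon_j),\qquad\|R_k\|_r\le\psi(\varepsilon_k).$$

Under Assumption 3.3 we can take $\psi(t)=Ct^\sigma$.

By Assumption 3.2(b) and (2.1), the operator in (4.2) has a uniformly bounded inverse. Combining (4.2), (4.3) and (4.5), and shifting the index, we obtain

$$\varepsilon_k\le L_k\varepsilon_0+\sum_{m=1}^kL_m\psi(\varepsilon_{k-m}),\qquad L_m=C(\ell_{m-1}+\ell_{m-2}),\quad\ell_{-1}:=1.\tag{4.6}$$

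This holds as long as $\varepsilon_0,\dots,\varepsilon_{k-1}\le\eta$.

(a) By Lemma 2.2, $Q(\kappa)=1+\sum_mL_m\kappa^{-m}$ is finite for every $\kappa\in(0,1)$. Put $Q=Q(\frac12)$ and decrease $\eta$ so that $\psi(t)\le t/(2Q)$ on $[0,\eta]$. If $\varepsilon_0\le\eta/(2Q)$, induction in (4.6) gives $\varepsilon_k\le2Q\,2^{-k}\varepsilon_0$.

For any $\kappa$ we then have $\psi(\varepsilon_j)\le\varepsilon_j/(2Q(\kappa))$ for all large $j$. Hence $\varepsilon_k\kappa^{-k}\le C_\kappa+\frac12\max_{j<k}\varepsilon_j\kappa^{-j}$, and $\varepsilon_k=O(\kappa^k)$.

(b) For small $c>0$ the series $\sum_mL_me^{c\nu^m}$ converges. Thus (4.6) gives a constant $B\ge1$ with

$$\varepsilon_k\le B\max\Big\{e^{-c\nu^k}\varepsilon_0,\ \max_{1\le m<k}e^{-c\nu^m}\varepsilon_{k-m}^\sigma\Big\}.$$

Put $u_k=B^{1/(\sigma-1)}\varepsilon_k$. If $Bu_0\le1$, induction and (4.4) give $u_k\le e^{-cA_k}$.

(c) There is $m_0$ with $L_m=0$ for $m>m_0$. For $k>m_0$ we get $\varepsilon_k\le C\max_{1\le m\le m_0}\varepsilon_{k-m}^\sigma$. The r-order is therefore at least $\sigma^{1/m_0}$. □

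## 5. The exact rate

From now on Assumption 3.4 holds, so that $\tilde v_k=v_k$. The set on which the $k$th iterate has the wrong sign is

$$W_k=\{\bar v\ne0,\ v_k\bar v\le0\}.$$

DEFINITION 5.1. A starting point is *exceptional* if $\mu(W_k)=0$ for every $k\ge2$.

From an exceptional starting point, all iterates from the second on locate the free boundary exactly. The following theorem is our main result. Its constants may depend on $y_0$.

THEOREM 5.2. *Let Assumptions 3.4 and 3.5 hold, let $\phi$ be admissible and not flat, and put $\sigma=1+\gamma$. There is an open ball $\mathcal B\subset L^1$ about $\bar y$ such that, for $y_0\in\mathcal B$, Algorithm 3.1 converges to $\bar y$ in every $L^s$, $1\le s\le\infty$. Moreover:*

(a) *If (3.1) holds with the same $\gamma$, then $\|e_{k+1}\|_s=o(\|e_k\|_s)$.*

(b) *If $y_0$ is not exceptional, then $(\|e_k\|_s)$ has r-order exactly one.*

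(c) *If $y_0$ is not exceptional and $\phi$ has contact order $\nu$, then $\|e_k\|_s\ge\exp(-C\Lambda_k)$ for large $k$. If also (3.1) holds with the same $\gamma$, then*

$$\ln(1/\|e_k\|_s)\asymp\Lambda_k\quad\text{for large }k.$$

(d) *Nonexceptional points exist arbitrarily close to $\bar y$. For $\phi=\phi_\nu$ and $s<\infty$, they contain an open dense subset of $\mathcal B\cap L^s$ in the norm of $L^s$.*

For $\phi_{FB}$ and a regular free boundary we have $\sigma=\nu=2$, and (c) becomes (1.4). Together with Theorem 4.3(c), which applies by Lemma 5.4 below, we also obtain a characterization.

COROLLARY 5.3. *Let Assumptions 3.4 and 3.5 hold with a regular free boundary, and let $\phi$ be admissible. Algorithm 3.1 has r-order greater than one in $L^1$ for all starting points near $\bar y$ if and only if $\phi$ is flat.*

### 5.1. Proof of Theorem 5.2

Lemma 4.1 and the choice of $d^k$ at the origin give the transition rule

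$$\theta_{k+1}=F(\theta_k)\ \text{ off }W_{k+1},\qquad\theta_{k+1}\ge\tfrac12\ \text{ on }W_{k+1}.\tag{5.1}$$

In both cases $\theta_{k+1}\ge F(\theta_k)$. Since $F$ is nondecreasing and $\frac12\ge\delta_1$, it follows that

$$\theta_{j+m}\ge\delta_m\quad\text{on }W_{j+1},\qquad m\ge1.\tag{5.2}$$

Put $E_k=\|\rho_k\|_1$ and $h_k=\bar v-v_k=-Ke_k$. We write $\|K\|$ for the norm of $K$ on $L^2$.

LEMMA 5.4. *Under Assumption 3.4, Assumption 3.2 holds with $r=1$ and $p=\infty$. For $1\le s\le\infty$, with constants that do not depend on $y_k$,*

$$\|e_{k+1}\|_s\asymp\|\rho_k\|_s,\qquad\|h_{k+1}\|_\infty\le CE_k,\qquad\langle\rho_k,h_{k+1}\rangle\ge\frac{\langle\rho_k,K\rho_k\rangle}{\lambda+\|K\|}.\tag{5.3}$$

*Proof.* We have $\|K^{1/2}u\|_2^2\le\|\mathcal K\|_\infty\|u\|_1^2$. Thus $K^{1/2}$ is bounded from $L^1$ to $L^2$ and, by duality, from $L^2$ to $L^\infty$. For measurable $0\le\chi\le1$, the operator

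$$H_\chi=K^{1/2}(\lambda+K^{1/2}\chi K^{1/2})^{-1}K^{1/2}$$

therefore maps $L^1$ to $L^\infty$ with norm at most $\|\mathcal K\|_\infty/\lambda$. It satisfies $H_\chi(\lambda+\chi K)=K=(\lambda+K\chi)H_\chi$. Hence

$$(\lambda+\chi K)^{-1}=\lambda^{-1}(I-\chi H_\chi),$$

and this is bounded on every $L^s$, uniformly in $\chi$. Equation (4.2) now reads $(\lambda+\chi_kK)e_{k+1}=-\rho_k$, so $h_{k+1}=H_{\chi_k}\rho_k$. The last claim follows from $\lambda+K^{1/2}\chi K^{1/2}\le\lambda+\|K\|$. □

We next fix a neighborhood of $\Gamma$. Put

$$\kappa_0=\tfrac12\min_{\Gamma\times\Gamma}\mathcal K,\qquad c_0=\frac{\kappa_0}{3(\lambda+\|K\|)}.$$

Since $\|e_{k+1}\|_1\le CE_k$ and $\mathcal K$ is uniformly continuous, there is $R>0$ such that

$$|h_{k+1}(x)-h_{k+1}(x')|\le c_0E_k\quad\text{whenever }|x-x'|\le2R.\tag{5.4}$$

Cover $\Gamma$ by finitely many open balls $B_i$ of radius $R$ centered on $\Gamma$. Choose $\tau>0$ so small that these balls cover $U=\{|\bar v|\le\tau\}$ and $\mathcal K\ge\kappa_0$ on $U\times U$.

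Finally, choose $\mathcal B$ so small that Theorem 4.3 applies and $\|h_k\|_\infty<\tau$ for all $k\ge0$. Then $W_k\subset U$, and so

$$\theta_k=F^k(\theta_0)\le\delta_k\quad\text{off }U.\tag{5.5}$$

The next lemma shows that a residual concentrated near $\Gamma$ forces a new set of wrong signs. The sign $\rho_k\ge0$ prevents cancellation.

LEMMA 5.5. *Suppose that $0<E_j\to0$ and*

$$\int_{\Omega\setminus U}\rho_j=o(E_j).\tag{5.6}$$

*Then, for all large $j$, the set $W_{j+1}$ contains a set of measure at least $cE_j^\gamma$ on which $\bar v\ge c_0E_j/2$.*

*Proof.* Since $\rho_j\ge0$, (5.6) gives $\langle\rho_j,K\rho_j\rangle\ge(\kappa_0-o(1))E_j^2$. By (5.3) and (5.6),

$$\int_U\rho_jh_{j+1}\ge(3c_0-o(1))E_j^2.$$

Thus $\max_Uh_{j+1}\ge2c_0E_j$ for large $j$. By (5.4), $h_{j+1}\ge c_0E_j$ on one of the balls $B_i$. On $B_i\cap\{c_0E_j/2\le\bar v<c_0E_j\}$ we then have $v_{j+1}<0<\bar v$. Assumption 3.5(b) bounds the measure of this set from below. □

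*Proof of Theorem 5.2.*

**Convergence and upper bound.** At a given point, let $j$ be the last index in $\{1,\dots,k\}$ for which the point lies in $W_j$. If there is no such index, then $\theta_k\le\delta_k$. Otherwise $\theta_k\le\delta_{k-j}$ and $|\bar v|\le|h_j|\le C\|e_j\|_1$. Hence

$$\|e_{k+1}\|_\infty\le C\|\rho_k\|_\infty\le C\max\Big\{\delta_k,\ \max_{1\le j\le k}\delta_{k-j}\|e_j\|_1\Big\}.$$

By Theorem 4.3(a), this tends to zero.

Now let (3.1) hold and let $\phi$ have contact order $\nu$. Since $G$ is affine, $\alpha$ is arbitrary, and Theorem 4.3(b) applies with $\sigma=1+\gamma$. The right-hand side above is then at most

$$C\max_{0\le j\le k}\exp\big(-c(\nu^{k+1-j}+\sigma A_j)\big)=Ce^{-cA_{k+1}}.$$

This proves the upper error bound in (c).

**Lower bounds.** Let $y_0$ be nonexceptional, so that $\mu(W_i)>0$ for some $i\ge2$. By (5.2), $E_k\ge c\delta_{k-i+1}\ge c\delta_{k-1}>0$ for $k\ge i$. By (5.5), the integral of $\rho_k$ off $U$ is at most $C\delta_k\le C\delta_{k-1}^2$. Thus (5.6) holds. Lemma 5.5 and (5.2) give an index $J$ such that

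$$\|\rho_{j+m}\|_s\ge c\,\delta_mE_j^{1+\gamma/s}\qquad(j\ge J,\ m\ge1).\tag{5.7}$$

Put $a_k=\ln(1/E_k)$. For $s=1$, (5.7) reads

$$a_{j+m}\le\sigma a_j+\ln\frac1{c\delta_m}.$$

For each fixed $m$ this implies $\limsup_ka_k^{1/k}\le\sigma^{1/m}$. Since $m$ is arbitrary and $\|e_{k+1}\|_s\ge cE_k$, (b) follows.

For contact order $\nu$, Lemma 2.2(c) gives $a_{j+m}\le\sigma a_j+C\nu^m$. Induction in (4.4) yields $a_{J+k}\le(C+\sigma|a_J|)A_k$. With Lemma A.1, this completes (c).

**Q-superlinear convergence.** If $y_0$ is exceptional, then $\theta_k\le\delta_{k-1}$ and $\theta_{k+1}=F(\theta_k)\le C\delta_{k-1}\theta_k$ for $k\ge1$. In this case (a) follows from (4.3) and (5.3).

Let $y_0$ be nonexceptional and fix $l\ge1$. Off $W_{k-l}\cup\dots\cup W_k$ we have $\theta_{k-1}\le\delta_l$, and so $\theta_k\le C\delta_l\theta_{k-1}$. Moreover $W_{j+1}\subset\{0<|\bar v|\le CE_j\}$. By (3.1), for $k>l$,

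$$\|\rho_k\|_s\le C\delta_l\|\rho_{k-1}\|_s+C\sum_{i=1}^{l+1}E_{k-i}^{1+\gamma/s},\tag{5.8}$$

where $C$ does not depend on $l$.

We claim that $E_k/E_{k-1}\to0$. Otherwise there is $a>0$ with $E_k\ge aE_{k-1}$ for infinitely many $k$. Apply (5.8) with $s=1$ and with $l$ so large that $C\delta_l\le a/2$. For these $k$ we get $E_k\le2C\sum_{i=1}^{l+1}E_{k-i}^\sigma$. Hence there are $m$, $M$ and an infinite set $\mathcal J$ such that

$$E_{j+m}\le ME_j^\sigma\qquad(j\in\mathcal J).$$

By (5.7), $c\delta_{m+i}E_{j-i}^\sigma\le E_{j+m}$. For each $i\ge1$ there is therefore a constant $M_i$ with $E_{j-i}\le M_iE_j$ for all large $j\in\mathcal J$.

Apply (5.8) again, now at $k=j$ and with a new $l$ for which $C\delta_lM_1\le\frac12$. This gives $E_j\le\frac12E_j+O(E_j^\sigma)$ along $\mathcal J$, which contradicts $0<E_j\to0$. The claim is proved.

For fixed $l$, the sum in (5.8) is consequently $o(E_{k-l-2}^{1+\gamma/s})$. By (5.7), this is $o(\|\rho_{k-1}\|_s)$. Thus $\limsup_k\|\rho_k\|_s/\|\rho_{k-1}\|_s\le C\delta_l$ for every $l$, and (a) follows.

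**Nonexceptional points.** By Lemma 5.5, it suffices to verify $E_k>0$ and (5.6).

Let $V\subset U\cap\{\bar v>0\}$ have small positive measure. Put $\chi=\frac12$ on $V$ and $\chi=\bar\chi$ elsewhere, and let $y_0$ solve $\lambda y_0+\chi G(y_0)=0$. By the proof of Lemma 5.4, $\|y_0-\bar y\|_1\le C\mu(V)$. The equation for $y_0$ has the form (4.1). Hence (5.1) also holds for $k=-1$, with a function $\theta_{-1}$ that is positive on $V$ and zero elsewhere. For all $k$ we get $\theta_k>0$ on $V$ and $\theta_k=0$ off $U$. So $y_0$ is not exceptional.

Now let $\phi=\phi_\nu$. Then $\Theta=0$ only on the positive $z_1$-axis, and $\Theta=1$ only on the positive $z_2$-axis. Therefore

$$\theta^*=\max\Big\{\max_{z\ne0,\ z_2\le\lambda z_1}\Theta(z),\ \max_{z\ne0,\ z_2\ge\lambda z_1}(1-\Theta(z))\Big\}\in(0,1).$$

Off $U$, the function $v_0$ has the sign of $\bar v$, so $\theta_0\le\theta^*$ there. Let $\mathcal O$ be the set of $y_0\in\mathcal B$ for which $\{z_0\ne0,\ \theta_0>\theta^*\}$ has positive measure.

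For $y_0\in\mathcal O$ there is $\theta'>\theta^*$ with $E_k\ge cF^k(\theta')$, whereas $\theta_k\le F^k(\theta^*)$ off $U$. By Example 2.3, the difference $\ln F^k(\theta')-\ln F^k(\theta^*)$ is positive and eventually grows by a factor of at least $\frac32$ in each step. This gives (5.6).

The set $\mathcal O$ is open. Indeed, an $L^1$-convergent sequence of starting points has a subsequence along which $z_0$ converges a.e., and $\Theta$ is continuous away from the origin.

To prove density, let $y\in\mathcal B\cap L^s$ and pick $x_0\in\Omega$ on the boundary of $\{\bar v<0\}$. By Assumption 3.5(b), $\bar v$ takes both signs in every neighborhood of $x_0$. After adding a small multiple of $\mathcal K(x_0,\cdot)$ to $y$, we may assume that $v=G(y)$ does not vanish at $x_0$. Then $v\bar v<0$ and $|v|\ge c$ on some nonempty open set.

Replace $y$ by $\lambda^{-1}(-v)_+$ on a subset $V$ of this set of positive measure. As $\mu(V)\to0$, the change in $y$ tends to zero in $L^s$, and the change in $G(y)$ tends to zero uniformly. Hence $z_0\ne0$ on $V$ and, by (2.2), $\theta_0\to1$ uniformly on $V$. The modified point lies in $\mathcal O$ once $\mu(V)$ is small. □

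### 5.2. Illustrations

The first example shows that (3.1) alone does not give q-superlinear convergence. Under the hypotheses of [11], the smoothing step is therefore needed for this property as well.

EXAMPLE 5.6 (Failure of q-superlinear convergence). Let $\Omega=(0,1)$, $\lambda=1$, $\mathcal K\equiv1$ and $\phi=\phi_{FB}$. Fix $\gamma>0$ and put $\sigma=1+\gamma$. Let $b_{i+1}=b_i^{2\sigma}$, with $b_1>0$ so small that $\sum_ib_i^\gamma<1$. Choose disjoint sets $\Omega_i$ of measure $b_i^\gamma$. Put $g=b_i$ on $\Omega_i$ and $g=1$ elsewhere.

Then $\bar y=0$ and $\bar v=g$. Strict complementarity and (3.1) hold, and Theorem 4.3 gives local convergence. We show that every convergent run with $y_1\ne\bar y$ satisfies

$$\limsup_k\|e_{k+1}\|_s/\|e_k\|_s>0\qquad(1\le s\le\infty).$$

We use (5.1)–(5.3), which need only Assumption 3.4. Here $\rho_k=\theta_k\bar v$, all $E_k$ are positive, and $h_{k+1}=E_k/(1+\int\chi_k)$ is a constant in $[E_k/2,E_k]$.

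For large $i$, let $k_i$ be the last index with $h_{k_i}\ge b_i$. Then $k_i\to\infty$ and $\Omega_i\subset W_{k_i}$. With $m=k_{i+1}-k_i$, (5.2) gives

$$b_{i+1}>h_{k_{i+1}+1}\ge\tfrac12b_i^\sigma\delta_{m+1},\qquad\text{so}\qquad\delta_{m+1}\le2b_{i+1}^{1/2}.$$

Fix $l$ with $2^{l-2}>\sigma$. Since $F(\theta)\le C\theta^2$, we have $\delta_{m+l}\le b_{i+1}^\sigma$ for large $i$. At $k=k_{i+1}+l$ we have $\theta_k\le\delta_{m+l}$ on $\{\bar v\ge b_i\}$. Therefore

$$\|\rho_k\|_s\le Cb_{i+1}^{1+\gamma/s},\qquad\|\rho_{k+1}\|_s\ge\delta_{l+2}\,b_{i+1}^{1+\gamma/s},$$

where the second bound is (5.2) on $\Omega_{i+1}$. The claim follows from (5.3). □

One reason for using $\phi_{FB}$ is that its square is continuously differentiable. This property is compatible with flatness.

EXAMPLE 5.7 (A flat admissible function). Let

$$\phi(z)=(-z_1)_++(-z_2)_+-\frac{(z_1z_2)_+}{|z_1|+|z_2|},\qquad\phi(0)=0.$$

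This NCP-function is convex on each quadrant, and its gradients match across the half-axes. It is admissible, and $\phi^2$ is $C^1$. Where $z_1z_2\le0$ it equals $-\min\{z_1,z_2\}$, so $F\equiv0$.

Under Assumption 3.4 and (3.1), the rule (5.1) gives $E_{k+1}\le CE_k^{1+\gamma}$. Apart from the first step and the treatment of ties, the iteration is the active set strategy of [6]. □

## 6. Occasional smoothing steps

We now consider strategies of the kind proposed in [11, Section 6.1]. Let $y_{k+1}^n=y_k+s_k$ be the Newton point of Algorithm 3.1, and let $\mathcal I$ be a set of indices. Put

$$y_{k+1}=S(y_{k+1}^n)\ \text{ for }k\in\mathcal I,\qquad y_{k+1}=y_{k+1}^n\ \text{ otherwise}.$$

Let $N_k$ be the number of elements of $\mathcal I$ below $k$. The set $\mathcal I$ may be chosen adaptively. If it is finite, the iteration eventually becomes Algorithm 3.1, so we assume that it is infinite.

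THEOREM 6.1. *Let $\phi=\phi_{FB}$, and let Assumptions 3.4 and 3.5 hold with a regular free boundary. Assume also that $\mathcal K>0$ on $\Gamma\times\{\bar v\le0\}$. There is an $L^1$-ball about $\bar y$ such that, for every starting point in it and every infinite $\mathcal I$, either $y_k=\bar y$ for some $k$, or*

$$\log_2\ln(1/\|e_k\|_1)=N_k+o(k).$$

*In the latter case, $N_k/k\to\vartheta$ implies that the r-order is exactly $2^\vartheta$.*

In Example 3.7, the additional assumption holds if $w_d>b$ on $\partial\Omega$.

*Proof.* Define $\theta_k,\chi_k,\rho_k,E_k$ from $y_k$ as before. Lemma 5.4 now describes the Newton point, and (5.1) holds for $k\notin\mathcal I$. The map $S$ is Lipschitz from $L^1$ to $L^\infty$ and fixes $\bar y$. Together with (4.3), this gives $cE_k\le\|e_k\|_1\le CE_{k-1}$. We may therefore assume that all $E_k$ are positive and prove the formula for $E_k$. Decrease $\tau$ so that $\mathcal K\ge c$ on $U\times\{\bar v\le\tau\}$.

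**Upper error bound.** For $\phi_{FB}$, the quantity $\theta_k$ is comparable to the squared angle between $z_k$ and $\bar z$ wherever both are nonzero. For $k\in\mathcal I$ we have $\|z_{k+1}-\bar z\|_\infty\le CE_k$. Hence, by (3.1) with $\gamma=1$,

$$\theta_{k+1}\le C\min\{1,E_k^2/\bar v^2\},\qquad E_{k+1}\le CE_k^2\ln(1/E_k)\qquad(k\in\mathcal I).\tag{6.1}$$

Put $D_k=\|\bar v\theta_k\|_1\asymp E_k$ and $\kappa=\sup_{\theta>0}F(\theta)/\theta<1$. For $k\notin\mathcal I$, (5.1) gives $D_{k+1}\le\kappa D_k+CD_k^2$.

For a sufficiently small ball, $D_k$ thus decreases at least geometrically, and $G$ stays uniformly within $\tau/2$ of $\bar v$ at all iterates and Newton points. Each smoothed step multiplies $\ln(1/D_k)$ by at least $2-o(1)$. Consequently $\log_2\ln(1/E_k)\ge(1-o(1))N_k$.

**The effect of one smoothing step.** After the first smoothing step, $\theta_k$ vanishes on $\{\bar v>\tau\}$, and it remains zero there. Let $j\in\mathcal I$ be large, and write $v=G(y_{j+1}^n)=\bar v-h$, so that $\|h\|_\infty\le C_1E_j$. By (4.1),

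$$\lambda(y_{j+1}-y_{j+1}^n)-\rho_j=\big[(-v)_+-(-\bar v)_+-\bar\chi h\big]-(\chi_j-\bar\chi)h.$$

The bracket is bounded by $|h|\mathbf 1_{\{|\bar v|\le|h|\}}$, so its $L^1$-norm is $O(E_j^2)$. The last term has $L^1$-norm $o(E_j)$, because $\|\chi_j-\bar\chi\|_1\le Ct+E_j/t$ for every $t>0$. Therefore

$$\zeta:=G(y_{j+1})-v=\lambda^{-1}K\rho_j+o(E_j)\quad\text{uniformly}.$$

Since $\rho_j\ge0$ is supported in $\{\bar v\le\tau\}$, we obtain $\zeta\ge cE_j$ on $U$.

On the set $\{-\tau\le\bar v\le-2C_1E_j\}$ we have $z_{j+1}=(-v/\lambda,\zeta)$ and $-v\asymp|\bar v|$. Hence $\theta_{j+1}\ge cE_j^2/\bar v^2$ there. Summing over dyadic shells with Remark 3.6 gives

$$E_{j+1}\ge cE_j^2\ln(1/E_j).\tag{6.2}$$

On the innermost shell, $\theta_{j+1}\ge c_1>0$. If none of $j+1,\dots,j+m-1$ belongs to $\mathcal I$, then (5.1) and (6.1) yield

$$E_{j+m}\ge cF^{m-1}(c_1)E_j^2,\qquad\theta_{j+m}\le F^{m-1}(CE_j^2)\ \text{ off }U.\tag{6.3}$$

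**Lower error bound.** Consider the fraction of the integral of $\rho_{j+m}$ that lies off $U$. For $m=1$ it is $O(1/\ln(1/E_j))$ by (6.2) and (6.3). For $m\ge2$, (6.3) and $F(\theta)\asymp\theta^2$ bound it by

$$C(CE_j^2)^{2^{m-1}}/E_j^2\le C'E_j^2.$$

Since $\mathcal I$ is infinite, (5.6) holds along the whole sequence. Lemma 5.5 therefore applies at every large $j\notin\mathcal I$. Combining it with (5.2) and (6.3), we find constants $c_m>0$ such that

$$E_{j+m}\ge c_mE_j^2$$

for all large $j$, whenever none of $j+1,\dots,j+m-1$ belongs to $\mathcal I$.

Fix $m$ and a large index $J$. Split the steps $J,\dots,k-1$ into at most $N_k+k/m+1$ blocks of length at most $m$, so that smoothing occurs only at the first step of a block. For a suitable constant $C_m$, the quantity $\ln(1/E_j)+C_m$ at most doubles across each block. Hence

$$\log_2\ln(1/E_k)\le N_k+k/m+C_m'.$$

Since $m$ is arbitrary, the theorem follows. □

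## 7. Conclusions and future work

For the affine problems with regular free boundary treated here, the Fischer–Burmeister Newton method converges locally q-superlinearly with or without smoothing. Without smoothing, its generic rate is (1.4) and its order is one. Under the assumptions of Theorem 6.1, the order is determined by the proportion of smoothed iterations. Among admissible NCP-functions, exactly the flat ones keep an order above one without smoothing.

All results are local and concern exact, undamped steps in function space. The lower bounds are proved only for affine $G$. We have not treated their extension to nonlinear state equations, or the transition from (1.4) to the quadratic phase of a discretized problem.

## Appendix

LEMMA A.1. *Let $\sigma,\nu>1$. The sequence (4.4) satisfies $A_k\asymp\Lambda_k$ for $k\ge1$.*

*Proof.* Unfolding the recursion gives

$$A_k=\min\Big\{\sum_{i=0}^{I-1}\sigma^i\nu^{m_i}:\ I\ge1,\ m_i\in\mathbb N,\ m_i\ge1,\ \sum_im_i=k\Big\}.$$

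Put $x=\sqrt{2k\ln\sigma\ln\nu}$ and $I_*=x/\ln\sigma$, so that $\Lambda_k\asymp xe^x\asymp I_*e^x$. By the inequality of arithmetic and geometric means, each sum is at least

$$I\sigma^{(I-1)/2}\nu^{k/I}=\sigma^{-1/2}I\exp\Big(\frac x2\Big(\frac I{I_*}+\frac{I_*}I\Big)\Big).$$

For $I\ge I_*/2$ this is at least $cI_*e^x$. For $I<I_*/2$ it is at least $ce^{5x/4}\ge cxe^x/4$.

Conversely, take $I=\lceil I_*\rceil$ and $m_i=\lceil(I_*-i)\ln\sigma/\ln\nu\rceil$. Then $\sigma^i\nu^{m_i}\le\nu e^x$ and

$$\sum_im_i\ge\frac{I_*^2\ln\sigma}{2\ln\nu}=k.$$

Dropping final terms and decreasing the last remaining $m_i$ makes $\sum_im_i=k$ without increasing the objective. Hence $A_k\le\nu(I_*+1)e^x$. □
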